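# Sparse Point Process Regression with Arbitrarily Fast Forgetting: Receptive Field Shape Survives, Gain Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximizer of the $\ell_1$-regularized, exponentially weighted point process likelihood with $M$ parameters and forgetting factor $\beta$. Existing guarantees count $1/(1-\beta)$ as the number of measurements and require it to exceed a multiple of $\log M$. We ask what happens below this threshold, for instance at $\beta=1/2$. For a white Gaussian stimulus, a fixed sparse receptive field and any fixed $\beta$, no regularization parameter gives a consistent estimate. The direction of the receptive field is nevertheless recovered, and the smallest angular error along the regularization path has exact order $1/\sqrt{\log M}$. The reason is that the regularization parameter sets a new horizon. Up to scale, the estimate is a soft-thresholded, non-exponential average of the time-varying receptive field over that horizon. For zero baseline, we also locate a sharp recovery threshold in the regularization parameter. These results hold for shift-structured covariates. For independent covariates, the recovery guarantee allows polynomially growing sparsity.

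## I. Introduction

A filter that tracks a neuron's receptive field must discard old spikes, while sparse estimation needs enough spikes to locate a few relevant lags among many. Sheikhattar, Fritz, Shamma and Babadi [1] combine these requirements in a logistic point process likelihood with a forgetting factor $\beta$ and an $\ell_1$ penalty of weight $\gamma$, extending sparse recursive least squares [2]. For an $L$-sparse parameter of dimension $M$, their Theorem 1 bounds the squared error by a multiple of $(1-\beta)L\log M$, provided that $1/(1-\beta)\gtrsim L^2\log M$. They interpret $1/(1-\beta)$ as the number of measurements of compressed sensing (CS).

Within CS, the natural refinement is to reduce the factor $L^2$ inherited from [3]. Random convolutions need only $L$ measurements up to logarithmic factors [4], and independent covariates need order $L\log M$ [5]. Such refinements still require $\beta\to1$ as $M$ grows.

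A separate literature studies vanishing regularization. On separable data, $\ell_1$-regularized logistic regression approaches a maximum-margin classifier [6], and fixed sample weights disappear from limits of this kind [7]. A similar insensitivity to forgetting has been observed numerically for overparameterized least squares [8]. Minimum $\ell_1$-norm interpolation is consistent at a logarithmic rate for independent Gaussian covariates [9]–[11], but not for all distributions [12].

The closest result is due to Stojanovic, Donhauser and Yang [13]. They show that the maximum $\ell_1$-margin classifier on $n$ noisy samples has error asymptotic to an explicit multiple of $1/\sqrt{\log(M/n)}$. They assume unweighted i.i.d. samples, no baseline, $n\gtrsim\log^5M$ and $n\gtrsim L\log^4(M/n)$.

In this paper we ask whether the objective of [1] has a smallest usable forgetting factor. No fixed $\beta$ recovers the gain of the receptive field, but every fixed $\beta$ recovers its shape. In the relevant regime, the weights neither disappear nor act as an exponential window: they become margins that decrease linearly with age. Our analysis covers a baseline, time-varying parameters and shift-structured covariates, and it reaches horizons of order $\log M$, where the recovery threshold lies. It attains the order of error of [13], without its constant, from $L\log^2M$ bins.

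Section II sets up the model. Section III states the two main theorems, Section IV derives their consequences, and Section V concludes. Proofs are in Appendices A–C.

## II. Preliminaries and Problem Definition

We observe $T=KW$ bins, in $K$ windows of fixed length $W$. Bins are indexed by their *age* $t=0,\dots,T-1$. Let $y_t=1$ if bin $t$ contains a spike and $y_t=-1$ otherwise. The covariate vector is $\mathbf x_t=[1,x_{t,1},\dots,x_{t,M-1}]'$, defined for all $t\ge0$ by one of two designs:

- **Shift design** (that of [1]): $x_{t,j}=s_{t+j}$, where the stimulus samples $s_i$ are i.i.d. $\mathcal N(0,1)$.
- **Independent design:** the $x_{t,j}$ are i.i.d. $\mathcal N(0,1)$.

Given the covariates, spikes occur independently with probabilities
$$p_t=\operatorname{logit}^{-1}(\mathbf x_t'\boldsymbol\omega_t),\qquad \boldsymbol\omega_t=[\mu_t,\boldsymbol\theta_t']'.$$
Coordinate $0$ is the baseline, and the other coordinates are called taps. With $\ell(z)=\log(1+e^{-z})$ and $0<\beta<1$, the estimator of [1] is
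$$\widehat{\boldsymbol\omega}=[\widehat\mu,\widehat{\boldsymbol\theta}']'\in\operatorname*{argmin}_{\boldsymbol\omega}\ \sum_{t<T}\beta^{\lfloor t/W\rfloor}\ell(y_t\mathbf x_t'\boldsymbol\omega)+\gamma\|\boldsymbol\omega\|_1.\tag{1}$$
Its nominal memory is $N:=W/(1-\beta)$ bins.

Limits are taken as $M\to\infty$, and quantities may depend on $M$ unless declared fixed. We write w.h.p. for "with probability tending to one", and $\mathcal S_\lambda$ for soft thresholding at level $\lambda$. The angle $\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)$ is taken to be $\pi/2$ when $\widehat{\boldsymbol\theta}=0$.

Our problem is the following: *describe the solutions of (1) when $N$ is at most of order $\log M$, and determine what can be recovered by tuning $\gamma$.*

## III. Main Results

### A. The Horizon Set by the Regularization Parameter

Let $H\le T$ be a multiple of $W$, which we call the horizon. For a standard normal $Z$, define $\tau$ by $M\,\mathbb P(|Z|\ge\tau)=4H$. When $H\le\sqrt M$, we have $\tau^2=(2+o(1))\log(M/H)$. Put
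$$\gamma_H:=\tau\sqrt H\,\beta^{H/W},\qquad \rho:=\frac{\tau}{\sqrt H},\qquad \Lambda:=\frac HW\log\frac1\beta\ \ge\frac HN,\qquad m_t:=1-\frac WH\Big\lfloor\frac tW\Big\rfloor.$$
Set $\gamma=\gamma_H$ and $\boldsymbol\omega=\Lambda\mathbf v$ in (1), and divide by $\Lambda H\beta^{H/W}$. The objective becomes
$$F(\mathbf v)=F_0(\mathbf v)+\rho\|\mathbf v\|_1,\qquad F_0(\mathbf v)=\frac1H\sum_{t<T}f_t(y_t\mathbf x_t'\mathbf v),\qquad f_t(z)=\frac{e^{\Lambda m_t}}{\Lambda}\ell(\Lambda z).\tag{2}$$
For large $\Lambda$, a bin of age $t<H$ essentially demands the margin $m_t$, and older bins demand nothing.

### B. Stability Analysis Below the Forgetting Threshold

We use two assumptions.

1) For $t<H$, the vectors $\boldsymbol\theta_t$ are supported in a common set $S$ of size $L\ge1$, and $\|\boldsymbol\omega_t\|_2\le\kappa$ for a fixed $\kappa$. Spikes of age $t\ge H$ may be arbitrary.

2) $N+L=o(H)$. In the independent design, $H\le\sqrt M$. In the shift design, $L$ is fixed, $N=O(\log M)$ and $H\le c_0\log^2M$, where $c_0\in(0,1]$ is a small constant depending only on $\kappa$, $L$ and $W$.

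Let $S_0=S\cup\{0\}$. For $\mathbf v$ supported on $S_0$, define
$$Q(\mathbf v):=\frac1H\sum_{t<H}\mathbb E\,(m_t-y_t\mathbf x_t'\mathbf v)_+^2,\qquad \mathbf v^\star\in\operatorname*{argmin}_{\mathbf v}\ \sqrt{Q(\mathbf v)}+\rho\|\mathbf v\|_1.\tag{3}$$
This deterministic problem does not involve $\beta$. Write $R=\sqrt{Q(\mathbf v^\star)}$.

**Theorem 1.** *Under assumptions 1) and 2), the solutions of (1) with $\gamma=\gamma_H$ satisfy*
$$\Big\|\frac{\widehat{\boldsymbol\omega}}{\Lambda}-\mathbf v^\star\Big\|_2^2=O_P\Big(\frac{N+L}{H}+\frac1{\log M}\Big).\tag{4}$$
*The taps of $\mathbf v^\star$ are*
$$\frac1\nu\,\mathcal S_{\rho R}\Big(\frac1H\sum_{t<H}k_t\boldsymbol\theta_t\Big),\tag{5}$$
*where $c\le\nu,R\le1$ and $c\,m_t\le k_t\le C$, for constants $c,C>0$ depending only on $\kappa$.*

*Proof.* See Appendix A, where $\nu$ and $k_t$ are given explicitly. ∎

**Remarks.** First, the effective number of measurements is $H$, which is roughly $W\log(1/\gamma)/\log(1/\beta)$. It can be arbitrarily larger than $N$. The theorem places no lower bound on $\beta$.

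Second, the theorem does not assume stationarity, and (5) gives the estimator's actual memory kernel. A bin of age $H/2$ has kernel weight comparable to that of the newest bin.

Third, the irrelevant taps are useful. They supply whatever margin the true taps cannot, at an $\ell_1$ cost proportional to the Euclidean norm of the shortfall, and their own $\ell_2$ norm vanishes. This produces the square-root Lasso [14] in (3). Related absorption of noise by irrelevant columns appears in [9] and [15], and a squared hinge limit for $\ell_2$ margins appears in [16].

### C. Limits Along the Entire Regularization Path

The next result holds for all $\gamma$ at once. It therefore covers cross-validation, and even an oracle that knows $\boldsymbol\omega$.

**Theorem 2.** *Fix $\beta\in(0,1)$ and a parameter $\boldsymbol\omega=[\mu,\boldsymbol\theta']'$ whose taps have finite nonempty support $S$, padded with zeros as $M$ grows. Let $\boldsymbol\omega_t=\boldsymbol\omega$ for all $t$, with either design and any record length $T$. There is $c>0$ such that w.h.p., for every $\gamma>0$ and every solution of (1), either $\widehat{\boldsymbol\theta}_S=0$ or*
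$$\|\widehat{\boldsymbol\theta}\|_2\ge c\sqrt{\log M}\qquad\text{and}\qquad\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)\ge\frac{c}{\sqrt{\log M}}.$$
*In particular, w.h.p. $\|\widehat{\boldsymbol\omega}-\boldsymbol\omega\|_2\ge\|\boldsymbol\theta\|_2$ for every $\gamma$.*

*Proof.* See Appendix B. ∎

## IV. Applications

### A. Recovering the Shape of a Receptive Field

**Corollary 1.** *In Theorem 1, let $\boldsymbol\theta_t=\boldsymbol\theta$ for $t<H$, with $\|\boldsymbol\theta\|_2$ bounded away from zero, and let $L\log M=o(H)$. Then*
$$\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)^2=O_P\Big(\frac{L\log M+N}{H}+\frac1{\log M}\Big).$$

*Proof.* The average of the $k_t$ is bounded below. Thresholding moves the vector in (5) by at most $\rho R\sqrt L/\nu=O(\sqrt{L\log M/H})$. Now apply (4). ∎

In the shift design, take $H\asymp\log^2M$. The angular error is then $O_P(1/\sqrt{\log M})$ throughout the range $N=O(\log M)$. For a fixed $\boldsymbol\theta$, w.h.p. the $L$ largest taps of $\widehat{\boldsymbol\theta}$ are the true ones, with the correct signs. Together with Theorem 2, this shows that for every fixed $\beta$ and $T\ge\log^2M$,
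$$\inf_{\gamma>0}\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)\asymp\frac1{\sqrt{\log M}}\quad\text{in probability.}$$
In the independent design, the single choice $H\asymp\sqrt M$ gives the same upper bound for all $L,N\le\sqrt M/\log^2M$.

### B. A Sharp Threshold in the Regularization Parameter

**Corollary 2.** *Fix $\boldsymbol\omega$ as in Theorem 2, with $\mu=0$. Let $N=o(\log M)$, $H/\log M\to a\in(0,\infty)$ and $\gamma=\gamma_H$. Put*
$$a_c=\frac{8}{3\chi^2},\qquad \chi=\max_{j\in S}|\mathbb E\,y_tx_{t,j}|.$$
*If $a<a_c$, then w.h.p. $\widehat{\boldsymbol\theta}_S=0$. If $a>a_c$, then w.h.p. $\cos\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)$ exceeds a positive constant.*

*Proof.* See Appendix C. ∎

For fixed $\beta$, the CS threshold thus reappears at $\gamma=M^{-a_c\log(1/\beta)/W+o(1)}$.

### C. Temporal Resolution of Plasticity

Suppose that the receptive field equals $\boldsymbol\theta^{\rm new}$ for $t<H/2$ and $\boldsymbol\theta^{\rm old}$ for $H/2\le t<H$, and that $L\log M=o(H)$. Then (4) and (5) give
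$$\widehat{\boldsymbol\theta}/\Lambda=\alpha_1\boldsymbol\theta^{\rm new}+\alpha_2\boldsymbol\theta^{\rm old}+o_P(1),\qquad c\le\alpha_1,\alpha_2\le C.$$
The old field keeps a constant share of the estimate, although its bins carry at most a fraction $\beta^{\lfloor H/(2W)\rfloor}$ of the likelihood weight. For fixed $\beta$ and $H\asymp\log^2M$, this fraction is smaller than every power of $1/M$. In this regime, temporal resolution cannot be read from $\beta$ alone.

## V. Concluding Remarks

A condition forcing $\beta\to1$ is necessary for estimating the parameter by (1), but not for estimating its direction. When forgetting is fast, $\gamma$ determines the memory of the estimator.

We have assumed a Gaussian stimulus, as in the simulations of [1], whereas the theorem of [1] assumes a bounded one. Like that theorem, our results concern the exact maximizer and not its recursive approximations. We have not proved Theorem 1 for growing $L$ in the shift design.

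## Appendix A: Proof of Theorem 1

We construct a point at which $F$ is small, and prove a matching lower bound with a nonnegative remainder. The remainder controls the distance to $\mathbf v^\star$. The general plan of localizing and then bounding uniformly follows [9], [10], [13]. In place of their Gaussian comparison theorems, we use Poisson approximation and the small-ball method [17].

The constants $c,C$ depend only on $\kappa$, $W$ and, in the shift design, $L$. Taps outside $S$ are called *null*.

### 1) The population problem

Let $\pi_t=\min(p_t,1-p_t)\ge e^{-|\mathbf x_t'\boldsymbol\omega_t|}/2$. We have $\mathbb E\mathbf x_t\mathbf x_t'=\mathbf I$, so $\mathbb P(|\mathbf x_t'\boldsymbol\omega_t|>A)\le\kappa^2/A^2$. With the Paley–Zygmund inequality, this gives, for any random variable $Y$,
$$\mathbb EY^2\ge c,\quad\mathbb EY^4\le C\quad\Longrightarrow\quad\mathbb E\big[\pi_t\mathbf 1\{|Y|\ge c'\}\big]\ge c'.\tag{6}$$
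This remains true if the index $t$ is drawn independently at random.

Given $\mathbf x_t$, the event $y_t\mathbf x_t'\mathbf v\le0$ has probability at least $\pi_t$. Hence
$$Q(\mathbf v)\ge\frac1H\sum_{t<H}\mathbb E\,\pi_t(m_t+|\mathbf x_t'\mathbf v|)^2\ge c(1+\|\mathbf v\|_2^2).$$
Since $R+\rho\|\mathbf v^\star\|_1\le\sqrt{Q(0)}\le1$, we obtain $\|\mathbf v^\star\|_2\le C$ and $c\le R\le1$.

Put $z_t=\mathbf x_t'\mathbf v^\star$ and $q_t=m_t-y_tz_t$. Then
$$\mathbb E[y_t(q_t)_+\mid\mathbf x_t]=p_t(m_t-z_t)_+-(1-p_t)(m_t+z_t)_+.$$
Gaussian integration by parts, used as in [18], gives for $j\in S$
$$\mathbb E[x_{t,j}y_t(q_t)_+]=k_t\theta_{t,j}-\mathbb P(q_t>0)\,v^\star_j,\qquad k_t:=\mathbb E\big[p_t(1-p_t)\big(m_t+\max(m_t,|z_t|)\big)\big].$$
Clearly $cm_t\le k_t\le C$. Let $\nu=H^{-1}\sum_{t<H}\mathbb P(q_t>0)$, so that $\nu\ge\min_t\mathbb E\pi_t\ge c$. The optimality condition for (3) is
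$$\frac1H\sum_{t<H}k_t\theta_{t,j}-\nu v_j^\star\in\rho R\,\partial|v_j^\star|,$$
which is (5).

### 2) Margin shortfalls and scores

In the shift design, a function of $y_t$ and boundedly many entries of $\mathbf x_t$ shares stimulus samples with only boundedly many of its time shifts. Greedy coloring therefore splits the ages into boundedly many classes of mutually independent terms. The same holds for functions of two bins $t$ and $t+d$, uniformly in $d$. In the independent design one class suffices. For centered terms $Y_t$ of this kind with bounded $p$th moments, $p\ge2$, Rosenthal's inequality gives
$$\mathbb E\Big|\sum_{t<H}Y_t\Big|^p\le C_pH^{p/2}.\tag{7}$$

For $t<H$, let $\mathcal E_t=\{q_t>Re^{\Lambda m_t}/4\}$, and define
$$b_t=(q_t)_+\mathbf 1_{\mathcal E_t^c},\qquad\widehat R=\frac{\|\mathbf b\|_2}{\sqrt H},\qquad u_t=\frac{y_tb_t}{\|\mathbf b\|_2},\qquad h_j=\sum_{t<H}u_tx_{t,j}.$$
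If $\mathbf b=0$, take $\mathbf u$ to be a fixed unit vector. Then $\mathbf u$ is measurable with respect to $\mathcal F=\sigma(\mathbf x_{t,S_0},y_t:t<H)$.

By the Chebyshev and Cauchy–Schwarz inequalities, whenever $\mathbb EY_t^2\le C$,
$$\sum_{t<H}\mathbb E|Y_t|\mathbf 1_{\mathcal E_t}\le C\sum_{t<H}e^{-\Lambda m_t}\le CN.\tag{8}$$
Apply (8) to $q_t^2$ and to $q_t\mathbf x_t'\mathbf e$ for unit vectors $\mathbf e$, and apply (7) with $p=2$. With $\varepsilon=\sqrt{L/H}+N/H$, we get
$$\widehat R=R+O_P(\varepsilon),\qquad\big\|H^{-1/2}\mathbf h_{S_0}+\nabla\sqrt Q(\mathbf v^\star)\big\|_2=O_P(\varepsilon).\tag{9}$$

The columns with large scores $h_j$ can be treated as independent. To show this, we use the following result.

**Proposition 1** ([19, Theorem 2]). *Let $(I_\alpha)$ be a finite family of indicators. Suppose that each $I_\alpha$ is independent of the family indexed outside a set $B_\alpha\ni\alpha$. Then the law of $(I_\alpha)$ is within total variation distance*
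$$4\sum_\alpha\Big(\sum_{\alpha'\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb EI_\alpha I_{\alpha'}\Big)$$
*of the law of independent Poisson variables with the same means.*

**Lemma 1.** *There are a constant $\eta>0$, a deterministic set $\mathcal D$ of $(1-o(1))M$ null taps and, on an enlarged probability space, i.i.d. standard normal variables $(\tilde x_{t,j})_{t<H^2,\,j\in\mathcal D}$ independent of $\mathcal F$, with the following property. Put $\tilde h_j=\sum_{t<H}u_t\tilde x_{t,j}$. W.h.p. the null taps split into sets $J\subset\mathcal D$ and $B$ such that:*

- *$J$ contains every $j\in\mathcal D$ with $|\tilde h_j|\ge\tau$;*
- *$x_{t,j}=\tilde x_{t,j}$ for $j\in J$ and $t<H^2$;*
- *$|h_j|\le(1-\eta)\tau$ for $j\in B$.*

*In the independent design, $B$ is empty.*

*Proof.* In the independent design take $\tilde x=x$. For the shift design, we first bound the autocorrelations $\varrho_d=\sum_tu_tu_{t+d}$.

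Let $U_t=y_tb_t$, extended by zero outside $[0,H)$. For $1\le d<H$,
$$2\|\mathbf b\|_2^2(1\pm\varrho_d)\ge\sum_{0\le t<H/2}(U_t\pm U_{t+d})^2.$$
Given the stimulus, $U_t$ and $U_{t+d}$ are independent. For $t<H/2$, the two possible values of $U_t$ differ by at least $2m_t\ge1$, unless $1+|z_t|>Re^{\Lambda/2}/4$. The latter event has vanishing probability, so every summand has mean at least $c$. By (7) with $p=4$, the sum is at least $cH$ except with probability $C/H^2$. A union bound shows that w.h.p. $\max_{d\ge1}|\varrho_d|\le\varrho$, for a constant $\varrho\in(0,1)$. Choose $\eta\le1/2$ with $2(1-\eta)^2>1+\varrho$.

Let $\mathcal D$ consist of the taps at distance at least $H^2$ from $S$. Restricted to ages below $H^2$, their columns are jointly independent of $\mathcal F$. Condition on $\mathcal F$, with the autocorrelation bound in force. The scores $h_j$, $j\in\mathcal D$, are then standard normal with correlations $\varrho_{|j-k|}$. Considering $h_j\pm h_k$ gives, for $j\ne k$,
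$$\mathbb P\big(|h_j|,|h_k|\ge(1-\eta)\tau\big)\le2e^{-(1-\eta)^2\tau^2/(1+\varrho)}\le M^{-1-c}.$$
The product of the two marginal probabilities obeys the same bound.

Let $\mathbf Y_j\in\mathbb R^{H^2}$ equal column $j$ if $|h_j|\ge(1-\eta)\tau$, and zero otherwise. Partition the nonzero vectors into finitely many cells. Apply Proposition 1 to the indicators that $\mathbf Y_j$ lies in a given cell, with neighborhoods $|j-k|<H^2$. The resulting bound is $CH^2M^{-c}=o(1)$, uniformly in the partition.

An i.i.d. Gaussian matrix satisfies the same bound, with the same Poisson law. By refining the partition, we see that the laws of $(\mathbf Y_j)$ in the two models are at distance $o(1)$. Couple them maximally given $\mathcal F$, complete the i.i.d. matrix from its conditional law, and let $J=\{j\in\mathcal D:\mathbf Y_j\ne0\}$.

At most $2LH^2\le C\tau^8$ null taps lie outside $\mathcal D$. For each of them, $U_tx_{t,j}$ is centered. By (7) with $p=10$, we have $\mathbb P(|h_j|>\tau/2,\ \widehat R\ge R/2)\le C\tau^{-10}$. A union bound finishes the proof. ∎

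The $\tilde h_j$ are i.i.d. standard normal. Let $w_j=\sqrt{\tau(\tau-|\tilde h_j|)_+}$. The normal density satisfies $\varphi(\tau+x)\le\varphi(\tau)e^{-\tau x}$ for all real $x$, and $M\varphi(\tau)\le C\tau H$. Computing means and variances, we find that w.h.p.
$$\#\{j:|\tilde h_j|\ge\tau\}\ge3H,\qquad\sum_j(|\tilde h_j|-\tau)_+^2\le\frac{CH}{\tau^2},\qquad\sum_je^{-2w_j^2}\le CH.\tag{10}$$

### 3) A weighted small-ball inequality

Let $\tilde{\mathbf x}_t$ have entries $x_{t,j}$ on $S_0$ and $\tilde x_{t,j}$ on $\mathcal D$.

**Lemma 2.** *W.h.p., for all $\lambda\in\mathbb R$ and all $\mathbf e$ supported on $S_0\cup\mathcal D$,*
$$\frac1H\sum_{t<H}b_t\,|\lambda y_tb_t+\tilde{\mathbf x}_t'\mathbf e|\ge c\|\mathbf e\|_2-\frac{C}{\sqrt H}\sum_{j\in\mathcal D}(1+w_j)|e_j|.$$

*Proof.* In each column $(\tilde x_{t,j})_{t<H}$ with $j\in\mathcal D$, replace the component along $\mathbf u$ by a fresh standard normal. Since $\mathbf u$ is proportional to $(y_tb_t)$, this only changes $\lambda$. Call the new rows $\mathbf g_t$. Their entries on $\mathcal D$ are i.i.d. standard normal, and these entries, $\mathcal F$ and $\tilde{\mathbf h}$ are mutually independent. Condition on $\tilde{\mathbf h}$ satisfying (10).

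Choose a color class $\mathcal T$ of $n\ge cH$ ages below $H/2$. The vectors $\mathbf V_t=(y_tb_t,\mathbf g_t)$, $t\in\mathcal T$, are independent. Put $\psi_t(x)=\min(b_t,1)\min(|x|,1)$, and let $\boldsymbol\xi=(\lambda,\mathbf e)$ be a unit vector.

Draw $t$ uniformly from $\mathcal T$. Let $\sigma_t=-1$ if $z_t\ge0$ and $\sigma_t=1$ otherwise. On $\{y_t=\sigma_t\}\setminus\mathcal E_t$, we have $b_t\ge1/2$ and
$$\mathbf V_t'\boldsymbol\xi=Y:=\lambda\sigma_tm_t+\mathbf g_t'(\mathbf e-\lambda\mathbf v^\star).$$
The variable $m_t$ is independent of $(\sigma_t,\mathbf g_t)$, and has variance at least $c$ because $n\ge cH$. Thus $\mathbb EY^2\ge c\lambda^2$. Also $(\mathbb EY^2)^{1/2}\ge\|\mathbf e-\lambda\mathbf v^\star\|_2-|\lambda|$. Together these give $\mathbb EY^2\ge c$, while $\mathbb EY^4\le C$. Since $\mathbb P(\mathcal E_t)\to0$, (6) yields a constant $c_1>0$ such that
$$\frac1n\sum_{t\in\mathcal T}\mathbb E\psi_t(\mathbf V_t'\boldsymbol\xi)\ge c_1.\tag{11}$$

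For a constant $A>0$, define
$$\Omega=\sup_{\|\boldsymbol\xi\|_2=1}\Big\{\frac1n\sum_{t\in\mathcal T}\big(\mathbb E\psi_t(\mathbf V_t'\boldsymbol\xi)-\psi_t(\mathbf V_t'\boldsymbol\xi)\big)-\frac2{\sqrt n}\sum_{j\in\mathcal D}(A+2w_j)|e_j|\Big\}.$$
Symmetrize with random signs $\epsilon_t$. Removing the 1-Lipschitz functions $\psi_t$ can only increase the expected Rademacher supremum, even in the presence of an additive offset [20]. The coordinates of $\boldsymbol\zeta=n^{-1/2}\sum_t\epsilon_t\mathbf V_t$ on $\mathcal D$ are standard normal, and its other $L+2$ coordinates have bounded second moments. Therefore
$$\mathbb E\Omega\le\frac2{\sqrt n}\Big(C\sqrt L+\Big[\sum_{j\in\mathcal D}\mathbb E(|\zeta_j|-A-2w_j)_+^2\Big]^{1/2}\Big)\le o(1)+Ce^{-A^2/4}.$$
The last step uses $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, and (10).

Fix $A$ so that $\mathbb E\Omega\le c_1/4$. Changing one $\mathbf V_t$ changes $\Omega$ by at most $1/n$, so w.h.p. $\Omega\le c_1/2$ by the bounded differences inequality. The lemma follows from (11), the bound $\psi_t(x)\le b_t|x|$, and homogeneity. ∎

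### 4) Matching bounds on the objective

**Lemma 3.** *W.h.p. there is a vector $\mathbf d$ supported on null taps with $\rho\|\mathbf d\|_1\le\widehat R$ and $F_0(\mathbf v^\star+\mathbf d)=O_P(N/H)$.*

*Proof.* By (10), we can choose $3H$ taps with $|\tilde h_j|\ge\tau$. Multiply their columns $(\tilde x_{t,j})_{t<H}$ by $\operatorname{sgn}\tilde h_j$ and project onto $\mathbf u^\perp$. Given $\mathcal F$ and $\tilde{\mathbf h}$, the projections are i.i.d. standard Gaussian vectors in dimension $H-1$.

By Wendel's theorem [21], $k$ such vectors in dimension $d$ have the origin in their convex hull with probability $\mathbb P(\mathrm{Bin}(k-1,\tfrac12)\ge d)$. So w.h.p. a convex combination of the signed columns equals $\bar h\mathbf u$, with $\bar h\ge\tau$. Rescaling gives $\mathbf d$, supported in $J$, such that
$$\mathbf x_t'\mathbf d=y_tb_t\quad(t<H),\qquad\|\mathbf d\|_1\le\|\mathbf b\|_2/\tau=\widehat R/\rho.$$
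Choose $\mathbf d$ as a function of $\mathcal F$ and the first $H$ rows of $\tilde x$. Since $w_j=0$ on its support, Lemma 2 with $\lambda=-1$ gives $\|\mathbf d\|_2\le C/\tau$.

We have $f_t(z)\le1/\Lambda$ for $z\ge m_t$, and $f_t(z)\le e^{\Lambda m_t}(|z|+1)$ for all $z$. We bound $HF_0(\mathbf v^\star+\mathbf d)$ over three ranges of ages.

- *For $t<H$,* the margin is $m_t-q_t+b_t$, which is at least $m_t$ off $\mathcal E_t$. On $\mathcal E_t$ the loss is at most $(4q_t/R)(|z_t|+1)$. By (8), these bins contribute at most $H/\Lambda+O_P(N)=O_P(N)$.
- *For $H\le t<H^2$,* the entries $\tilde x_{t,j}$ are independent of $\mathbf d$. So $\mathbb E[|\tilde{\mathbf x}_t'\mathbf d|\mid\mathbf d]\le\|\mathbf d\|_2$. Since $\mathbb E|z_t|\le C$ and $\sum_{t\ge H}e^{\Lambda m_t}=N$, these bins contribute $O_P(N)$.
- *For $t\ge H^2$,* use $\mathbb E\|\mathbf x_t\|_\infty\le C\tau$ and $\|\mathbf d\|_1\le C\sqrt H/\tau$. These bins contribute $O_P(N\sqrt He^{-\Lambda(H-1)})=O_P(N)$. ∎

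Define the remainder
$$\Gamma(\mathbf v)=\frac1{H\widehat R}\sum_{t<H}b_t|m_t-y_t\mathbf x_t'\mathbf v|+\frac1{\sqrt H}\sum_{j\notin S_0}(\tau-|h_j|)_+|v_j|.$$

**Lemma 4.** *There is $\delta=O_P(\varepsilon)+C/\tau$ such that w.h.p., for all $\mathbf v\in\mathbb R^M$,*
$$F(\mathbf v)\ge\widehat R+\rho\|\mathbf v^\star\|_1-\frac4\Lambda+\Gamma(\mathbf v)-\delta\|\mathbf v-\mathbf v^\star\|_2.$$

*Proof.* Convex duality gives $\ell(x)\ge-px+p\log(1/p)$ for $p\in[0,1]$. Taking $p=Ae^{-\Lambda m_t}$, we obtain
$$f_t(z)\ge A(m_t-z)-A^2/\Lambda\qquad\text{for }0\le A\le e^{\Lambda m_t}.$$
Put $a_t=b_t/\widehat R$. When $\widehat R\ge R/2$, the truncation of $b_t$ permits $A=2a_t$. Since also $f_t\ge0$,
$$f_t(z)\ge2a_t(m_t-z)_+-\frac{4a_t^2}\Lambda=a_t(m_t-z)+a_t|m_t-z|-\frac{4a_t^2}\Lambda.$$
Average over $t<H$ and drop the older bins. The average of $a_t^2$ is one. With $\mathbf e=\mathbf v-\mathbf v^\star$, the linear terms average to $\widehat R-H^{-1/2}\mathbf h'\mathbf e$.

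It remains to add the penalty. We have $-\nabla\sqrt Q(\mathbf v^\star)\in\rho\,\partial\|\mathbf v^\star\|_1$, so (9) gives
$$\rho\|\mathbf v_{S_0}\|_1-H^{-1/2}\mathbf h_{S_0}'\mathbf e_{S_0}\ge\rho\|\mathbf v^\star\|_1-O_P(\varepsilon)\|\mathbf e\|_2.$$
A null tap contributes at least $H^{-1/2}(\tau-|h_j|)|v_j|$. Negative contributions occur only in $J$. By (10) and the Cauchy–Schwarz inequality, their total magnitude is at most $(C/\tau)\|\mathbf e\|_2$. ∎

### 5) Completion of the proof

Let $\widehat{\mathbf v}=\widehat{\boldsymbol\omega}/\Lambda$, $\mathbf e=\widehat{\mathbf v}-\mathbf v^\star$, $r=\|\mathbf e\|_2$ and $\Gamma=\Gamma(\widehat{\mathbf v})$. Since $F(\widehat{\mathbf v})\le F(\mathbf v^\star+\mathbf d)$, Lemmas 3 and 4 give, w.h.p.,
$$\Gamma\le O_P(N/H)+\delta r,\qquad\rho\|\widehat{\mathbf v}\|_1\le2.\tag{12}$$
The second bound and the Cauchy–Schwarz inequality imply
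$$\frac1{\sqrt H}\sum_{j\in J}(1+w_j)|e_j|\le\frac2\tau+\sqrt{2\Gamma}.$$

By Lemma 1, $\|\mathbf e_B\|_2\le\|\mathbf e_B\|_1\le\Gamma/(\eta\rho)$. W.h.p. every column $(x_{t,j})_{t<H}$ has norm at most $\sqrt H+2\tau$, and then
$$\frac1H\sum_{t<H}b_t|\mathbf x_t'\mathbf e_B|\le\widehat R(1+2\rho)\|\mathbf e_B\|_1.$$
Whenever $b_t>0$, we have $|m_t-y_t\mathbf x_t'\widehat{\mathbf v}|=|y_tb_t-\mathbf x_t'\mathbf e|$. Lemma 2, applied to $\lambda=-1$ and $\mathbf e_{S_0\cup J}$, therefore yields
$$r\le C\Big(\frac1\tau+\sqrt\Gamma+\Gamma+\frac\Gamma\rho\Big).\tag{13}$$
The last term is absent in the independent design.

Substitute (12) into (13). We have $\delta=o_P(1)$ and $C\sqrt{\delta r}\le r/4+C^2\delta$. In the shift design, $N=O(\tau^2)$ gives
$$\frac{N}{H\rho}=O\Big(\sqrt{\frac NH}\Big),\qquad\frac\delta\rho=O_P\Big(\frac{\sqrt L}\tau+\frac N{H\rho}\Big)+\frac{C\sqrt H}{\tau^2}\le o_P(1)+C\sqrt{c_0}.$$
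The constants $C$ do not depend on $c_0$. For small $c_0$, all terms proportional to $r$ can thus be absorbed into the left side. What remains is $r=O_P(1/\tau+\sqrt{N/H}+\varepsilon)$, which is (4). ∎

## Appendix B: Proof of Theorem 2

In this appendix, constants may depend on $\beta$, $W$ and $\boldsymbol\omega$. Given a solution, define its weighted innovations
$$r_t=\frac{\beta^{\lfloor t/W\rfloor}y_t}{1+\exp(y_t\mathbf x_t'\widehat{\boldsymbol\omega})}\quad(t<T),\qquad r_t=0\quad(t\ge T).$$
Put $\mathbf z=\mathbf r/\|\mathbf r\|_\infty$ and $g_j(\mathbf z)=\sum_tz_tx_{t,j}$. By the optimality conditions, every active tap maximizes $|g_j(\mathbf z)|$.

Let $i\ge1$ satisfy $\beta^i\le\|\mathbf r\|_\infty<\beta^{i-1}$, and put $n=\min(iW,T)$. Then $\mathbf z$ belongs to
$$\mathcal Z_n=\Big\{\mathbf z:\ \max_{t<n}|z_t|=\|\mathbf z\|_\infty=1,\quad|z_t|\le\beta^{(t-n)/W-1}\text{ for all }t\Big\}.$$
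These sets increase with $n$. The inequality $|r_t|<\beta^{i-1}$ also gives, for large $n$,
$$y_t\mathbf x_t'\widehat{\boldsymbol\omega}\ge cn\qquad(t<n/2).\tag{14}$$
Let $n_0=\lceil(\log M)/200\rceil$. None of the events below depends on $\gamma$.

**Lemma 5.** *W.h.p., for every $\mathbf z\in\mathcal Z_{n_0}$, no $j\in S$ maximizes $|g_j(\mathbf z)|$.*

*Proof.* Uniformly in $\mathbf z$ and $j$, the ages $t\ge2n_0$ contribute $O_P(\beta^{n_0/W}\sqrt{\log M})=o_P(1)$. Restrict all vectors to $t<2n_0$. The restriction $\bar{\mathbf z}$ has norm at least one. W.h.p. all columns have norm at most $3\sqrt{\log M}$, and those in $S$ have norm at most $\frac14\sqrt{\log M}$.

Columns spaced $2n_0$ apart are independent. Hence a fixed unit vector has inner product at least $\sqrt{\log M}$ with some column, except with probability $\exp(-M^{1/3})$. Take a union bound over a $\frac16$-net of the sphere of size at most $13^{2n_0}$. W.h.p., every $\bar{\mathbf z}$ then has a score of at least $\frac12\sqrt{\log M}\,\|\bar{\mathbf z}\|_2$, while its scores in $S$ are at most half that value in magnitude. ∎

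**Lemma 6.** *W.h.p., for all $n\ge n_0$ and $\mathbf z\in\mathcal Z_n$, at most $Cn$ taps share any one value of $|g_j(\mathbf z)|$.*

*Proof.* We may assume $n<M$. We first show that for fixed $\mathbf z\in\mathcal Z_n$, the conditional standard deviation of $g_j(\mathbf z)$ given all earlier scores is at least $e^{-Cn}$. In the independent design it is $\|\mathbf z\|_2\ge1$.

In the shift design, the scores form a stationary Gaussian sequence with spectral density $|\Phi|^2$ on the unit circle, where $\Phi(\zeta)=\sum_tz_t\zeta^t$. By the Szegő–Kolmogorov formula [22, §5.8], its one-step prediction error has standard deviation $\sigma=\exp\int\log|\Phi|$. The integral is taken with respect to normalized arc length.

On the disc, $|\Phi|\le\|\mathbf z\|_1\le Cn$. Cauchy's estimate provides $\zeta_0$ with $|\zeta_0|=1/2$ and $|\Phi(\zeta_0)|\ge2^{-n}$. The function $\log(|\Phi|/\|\mathbf z\|_1)$ is subharmonic and nonpositive, and the Poisson kernel at $\zeta_0$ is at least $1/3$. Hence
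$$\log\frac{2^{-n}}{\|\mathbf z\|_1}\le\frac13\log\frac{\sigma}{\|\mathbf z\|_1},$$
so $\sigma\ge e^{-Cn}$.

W.h.p. $\|\mathbf x_t\|_\infty\le M+t$ for all $t$. Let $\delta=e^{-An}$, and recall that $M\le e^{200n}$. In the metric $\sum_t(M+t)|z_t-z_t'|$, the set $\mathcal Z_n$ contains a $\delta$-net of size $e^{C_An^2}$. Indeed, only the first $C_An$ coordinates matter, each to precision $e^{-C_An}$. All scores have magnitude at most $e^{Cn}$. After enlarging $C_A$, there are thus at most $e^{C_An^2}$ pairs consisting of a net point $\mathbf z'$ and a relevant level $g\in\delta\mathbb Z$.

If $k$ taps are tied, then for one such pair their scores $g_j(\mathbf z')$ all lie within $2\delta$ of $\pm g$. Conditioning on these scores successively, we bound the probability of a $k$-fold tie by
$$e^{C_An^2}\big(4M\delta e^{Cn}\big)^k.$$
Choose $A$ so that the quantity in parentheses is at most $e^{-n}$, and then take $k=\lceil(C_A+1)n\rceil$. The bound becomes $e^{-n^2}$, whose sum over $n\ge n_0$ tends to zero. ∎

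Suppose now that $\widehat{\boldsymbol\theta}_S\ne0$. By Lemma 5, $n>n_0$. Put $n'=\min(n,M)$. By Lemma 6, at most $Cn'$ taps are active. Define
$$\mathcal T_\pm=\Big\{t<n'/2:\ y_t=\pm1,\quad\pm\sum_{j\in S}\theta_jx_{t,j}<0\Big\},$$
and let $\mathbf D$ be the mean of $\mathbf x_t$ over $\mathcal T_+$ minus its mean over $\mathcal T_-$. Then $D_0=0$, and (14) gives $\mathbf D'\widehat{\boldsymbol\omega}\ge cn$.

Membership of $t$ in $\mathcal T_\pm$ has constant positive probability. It is independent of the component of $(x_{t,j})_{j\ge1}$ orthogonal to $\boldsymbol\theta$. Apply sub-Gaussian tail bounds within the color classes of Appendix A. W.h.p., uniformly over $n_0\le n'\le M$, we obtain
$$\mathbf D_S=-c_2\frac{\boldsymbol\theta_S}{\|\boldsymbol\theta\|_2}+o(1),\qquad\max_{j\notin S_0}|D_j|\le C\sqrt{\frac{\log M}{n'}},$$
for a constant $c_2>0$.

Write $\phi=\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)$. The null taps of $\widehat{\boldsymbol\theta}$ have $\ell_1$ norm at most $\sqrt{Cn'}\,\|\widehat{\boldsymbol\theta}\|_2\sin\phi$. Therefore
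$$c\log M\le\mathbf D'\widehat{\boldsymbol\omega}\le\|\widehat{\boldsymbol\theta}\|_2\Big(-c_2\cos\phi+o(1)+C\sqrt{\log M}\,\sin\phi\Big).$$
The factor in parentheses is at most $C\sqrt{\log M}$, which gives the bound on the norm. It must also be positive, which gives the bound on the angle. ∎

## Appendix C: Proof of Corollary 2

Here $\rho\to\sqrt{2/a}$, $Q(0)\to1/3$ and $\nabla Q(0)\to-\mathbb E\,y_t\mathbf x_{t,S_0}$. Since $\mathbb Ey_t=0$,
$$\|\nabla\sqrt Q(0)\|_\infty\to\rho_c:=\frac{\sqrt3}2\chi=\sqrt{2/a_c}.$$
The gradient of $Q$ is 2-Lipschitz, so concavity of the square root gives
$$\sqrt{Q(\mathbf v)}\le\sqrt{Q(0)}+\nabla\sqrt Q(0)'\mathbf v+C\|\mathbf v\|_2^2.\tag{15}$$

*Case $a>a_c$.* By (15), the minimum in (3) is at most $\sqrt{Q(0)}-c$. As $\sqrt Q$ is 1-Lipschitz, $\|\mathbf v^\star\|_2\ge c$. The symmetry $(\mathbf x_{t,S},y_t)\mapsto(-\mathbf x_{t,S},-y_t)$ makes the convex objective even in $v_0$, so we may take $v_0^\star=0$. By (5), the nonzero taps of $\mathbf v^\star$ have the signs of $\boldsymbol\theta$. Thus $\sum_j\theta_jv_j^\star\ge c$, and the claim follows from (4).

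*Case $a<a_c$.* Now $\mathbf v^\star=0$ for large $M$. Lemma 4, (4) and (9) give $F(\widehat{\mathbf v})\ge\sqrt{Q(0)}-o_P(1)$. By optimality, there is $\mathbf g\in\partial\|\widehat{\mathbf v}\|_1$ such that $F_0(\mathbf v)+\rho\,\mathbf g'\mathbf v\ge F(\widehat{\mathbf v})$ for all $\mathbf v$.

Lemmas 1–3 and (9) use only that $\mathbf v^\star$ is deterministic, bounded and supported on $S_0$. Fix a small $s>0$, and apply them to each of the $2L$ vectors $\mathbf v^\circ$ whose only nonzero entry is $\pm s$ at a tap in $S$. Taking $\mathbf v=\mathbf v^\circ+\mathbf d$ gives
$$\sqrt{Q(\mathbf v^\circ)}+\rho\,\mathbf g'\mathbf v^\circ\ge\sqrt{Q(0)}-o_P(1).$$
If a tap in $S$ is active, one of these vectors has $\mathbf g'\mathbf v^\circ=-s$. Then (15) implies $(\sqrt{2/a}-\rho_c)s\le Cs^2+o_P(1)$. For small $s$, this event has vanishing probability. ∎
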